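\documentclass[12pt]{amsart}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defin}[thm]{Definition}
\newtheorem{rmk}[thm]{Remark}
\newtheorem{alg}{Algorithm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\epsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Lag}{Lag}
\DeclareMathOperator{\dom}{dom}

\begin{document}

\title[A Short Convergence Proof for Transport with Storage Fees]
{A Short Convergence Proof for Semi-Discrete Optimal Transport
with General Storage Fees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of Bansil's theorem that a damped Newton algorithm with
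parameter shuffling solves the semi-discrete optimal transport problem with
storage fees at a globally linear and locally superlinear rate. The proof rests
on one sign condition: the mixed second derivatives of the conjugate fee are
negative. We also reprove the accompanying regularization theorem by a single
mollification, with an error bound that does not depend on the fee. An example
shows that a restriction on the shuffling step, used tacitly in the original
proof, cannot be dropped.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

\subsection{Transport with storage fees}
Goods are distributed over a compact set $X\subset\R^n$ according to an
absolutely continuous probability measure $\mu$, and must be sent to warehouses
$Y=\{y_1,\dots,y_N\}$. Shipping from $x$ to $y_i$ costs $c(x,y_i)$, and storing
the amounts $\lambda=(\lambda^1,\dots,\lambda^N)$ costs $F(\lambda)$. The problem
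is to
\begin{equation}\label{eqn: primal}
\text{minimize}\quad \int_X c(x,T(x))\,d\mu+F(\lambda)
\quad\text{subject to}\quad T_\#\mu=\sum_i\lambda^i\delta_{y_i},
\end{equation}
over measurable maps $T:X\to Y$ and weights $\lambda$. Its dual \cite{BK23} is
to maximize
\[
\Phi(\psi):=\int_X\min_i\big(c(x,y_i)+\psi^i\big)\,d\mu-F^*(\psi)
\]
over prices $\psi\in\R^N$, where $F^*$ is the Legendre transform of $F$.

Bansil \cite{Ban20} maximizes $\Phi$ by alternating damped Newton steps with a
\emph{parameter shuffling} routine, which cuts the price at any warehouse that
receives too little. The main theorem of that paper, \cite[Theorem 2.7]{Ban20},
gives global linear and local superlinear convergence when $F$ is a sum of
regular functions of one variable. A second result, \cite[Theorem 2.8]{Ban20},
approximates any convex sum by a regular one.

\subsection{Informal Overview of the Proof}
We prove both theorems. As in \cite{Ban20}, the convergence proof treats the
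shuffling, the Newton step and the fee in turn, and it quotes the regularity of
the transport term from \cite{KMT19}. No result of \cite{Ban20} is used.

The simplification comes from organizing everything around the inequality
$\partial_i\partial_jF^*<0$ for $i\neq j$. Call the positive part of
$\partial_j\Phi$ the \emph{excess} at warehouse $j$. The inequality implies that
shuffling increases no excess, and this one observation replaces the two separate
arguments of \cite[Section 3]{Ban20}. The error cannot grow, because it is twice
the total excess. The routine stops, because a warehouse with positive excess has
never had its price cut and so keeps the other prices bounded below.

The same inequality says that $D^2F^*$ is the Laplacian of a complete graph with
positive weights, which is the nondegeneracy that Newton's method needs. The
inequality itself follows from differentiating one scalar equation. This takes
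the place of the six results in \cite[Section 5]{Ban20}. We need no sum rule for
subdifferentials, no comparison of Lagrange multipliers, no inversion of a
bordered matrix, and no estimate keeping $\nabla F^*$ away from the boundary of
$\dom F$.

For the regularization theorem we mollify the derivatives of the conjugate fees,
and control the error by one exchange argument. This replaces five successive
modifications of the fee, two stability estimates, and the strong convexity of
the transport cost.

\subsection{Literature Review}
Problem \eqref{eqn: primal} goes back to Crippa, Jimenez and Pratelli
\cite{CJP09}. Bansil and Kitagawa established existence, uniqueness and duality
in \cite{BK23}, and gave a Newton method for capacity constraints in \cite{BK21}.
A recent approach through entropic regularization and differential equations is
\cite{CNOP26}. We know of no proof of the two theorems above other than the
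original one.

The closest work is therefore \cite{Ban20}. The algorithms, the use of the
$\ell^1$ error, the bound in Lemma \ref{lem: cells}(c) and its use to count price
cuts all come from there. So does formula \eqref{eqn: hessian}, which we reach by
the classical water-filling calculation (see \cite[Section 5.5]{BV04}). Our
estimate for a single Newton step is the standard one of Kitagawa, M\'erigot and
Thibert \cite[Proposition 6.1]{KMT19}, which \cite{Ban20} also follows.

Monotone adjustment of one price at a time appears in \cite{OP88,CKO99}. Deriving
an $\ell^1$ bound from monotonicity and conservation of mass, by way of positive
parts, is an idea of Crandall and Tartar \cite{CT80}. The directed graph in
Section \ref{sec: stability} is the exchange digraph of \cite[Section 2.1]{BK22},
where it is used to compare fees that are indicator functions of boxes.

\section{Setup}

\subsection{Notation and Conventions}
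Throughout, $n,N\geq2$. Coordinates carry superscripts, $e_1,\dots,e_N$ is the
standard basis of $\R^N$, $\one=(1,\dots,1)$, and $s_+=\max(s,0)$. An unmarked
norm is Euclidean, and $\Lambda$ is the set of probability vectors in $\R^N$.

We work in the setting of \cite{KMT19}, as does \cite{Ban20}. The density $\rho$
of $\mu$ belongs to $C^{0,\alpha}(X)$, where $0<\alpha\leq1$. The functions
$c(\cdot,y_i)$ are $C^2$ on an open set $\Omega\supset X$, and their gradients
are pairwise distinct at each point. For each $i$ there is a $C^2$ diffeomorphism
$\exp_i^c$ from an open convex set onto $\Omega$ such that $(\exp_i^c)^{-1}(X)$
is convex ($c$-convexity) and all the functions
$p\mapsto c(\exp_i^cp,y_i)-c(\exp_i^cp,y_j)$ have convex sublevel sets (Loeper's
condition). The support of $\mu$ need not be connected.

The \emph{Laguerre cells} of $\psi$ and their masses are
\[
\Lag_i(\psi):=\{x\in X: c(x,y_i)+\psi^i\leq c(x,y_j)+\psi^j\text{ for all }j\},
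\qquad G^i(\psi):=\mu(\Lag_i(\psi)).
\]
They do not change when a multiple of $\one$ is added to $\psi$.

\begin{lem}\label{lem: cells}
The map $G=(G^1,\dots,G^N)$ has the following properties.
\begin{enumerate}
\item[(a)] Distinct cells meet in null sets, so $G(\psi)\in\Lambda$. There is
$L>0$ such that $\norm{G(\psi)-G(\phi)}_1\leq L\norm{\psi-\phi}_\infty$ for all
$\psi,\phi$.
\item[(b)] Lowering $\psi^i$ does not increase $G^j$ for $j\neq i$.
\item[(c)] If $G^i(\psi)>0$, then $\psi^i\leq\psi^j+2\norm{c}_\infty$ for all $j$.
\end{enumerate}
\end{lem}

\begin{proof}
Parts (b) and (c) are read off from the inequalities defining the cells. For (a),
let $h=c(\cdot,y_i)-c(\cdot,y_j)$ with $i\neq j$. Cover $X$ by finitely many cubes
on each of which some partial derivative of $h$ stays away from zero. Since $\rho$
is bounded, Fubini's theorem gives $\mu(\{\abs{h-s}\leq t\})\leq Ct$ for all
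$s\in\R$ and $t\geq0$. Both claims follow, because
$\abs{h-(\psi^j-\psi^i)}\leq2\norm{\psi-\phi}_\infty$ on
$\Lag_i(\psi)\cap\Lag_j(\phi)$.
\end{proof}

Loeper's condition and $c$-convexity enter only through the next result. It does
not involve the fee, and \cite{Ban20} quotes it as well.

\begin{thm}[{\cite[Theorems 1.1 and 1.3]{KMT19}}]\label{thm: KMT}
The function $\psi\mapsto\int_X\min_i(c(x,y_i)+\psi^i)\,d\mu$ is concave and $C^1$
on $\R^N$, with gradient $G$. It is locally $C^{2,\alpha}$ on the open set
$\mathcal K^0:=\{\psi:\min_iG^i(\psi)>0\}$.
\end{thm}

\begin{defin}
A \emph{storage fee function} is a proper closed convex function $F$ on $\R^N$
with $\dom F\subset\Lambda$. It \emph{splits} into $f_1,\dots,f_N$ if
$F(\lambda)=\sum_if_i(\lambda^i)$ on $\Lambda$, where the $f_i$ are proper closed
convex functions with domains in $[0,1]$. We write
$[a_i,b_i]=\overline{\dom f_i}$. We call $f_i$ \emph{essentially smooth} if
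$a_i<b_i$, $f_i$ is differentiable on $(a_i,b_i)$, and $\abs{f_i'}\to\infty$ at
both endpoints.
\end{defin}

Since $\dom F\subset\Lambda$, we have $F^*(\psi+s\one)=F^*(\psi)+s$. When $F^*$ is
differentiable we write $w:=\nabla F^*$. Then $\sum_iw^i=1$, and $w$ is invariant
under translation along $\one$. The coordinates of $\nabla\Phi=G-w$ sum to zero,
so the \emph{error} is
\begin{equation}\label{eqn: error}
E(\psi):=\norm{\nabla\Phi(\psi)}_1=2\sum_j\big(G^j(\psi)-w^j(\psi)\big)_+.
\end{equation}

\subsection{Statement of Main Results}
Here are the two algorithms of \cite{Ban20}, both written in terms of the input
parameter $\eps>0$ of the second.

\begin{alg}[Parameter shuffling]\label{alg: shuffle}
As long as some index $i$ has $G^i(\psi)\leq\eps/2$, replace $\psi$ by
$\psi-se_i$, where $s>0$ is chosen so that $G^i(\psi-se_i)\in[\eps,3\eps/2]$.
\end{alg}

We call such a replacement a \emph{move at $i$}, and say that it
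\emph{overshoots} if $G^i>w^i$ at the new point. In \cite{Ban20} the indices are
visited cyclically. Our proof allows any order.

\begin{alg}[Damped Newton method]\label{alg: newton}
Given $\psi_0\in\R^N$ and a tolerance $\zeta>0$, repeat the following steps for
$k=0,1,\dots$ until $\norm{\nabla\Phi(\psi_k)}<\zeta$.
\begin{enumerate}
\item Apply Algorithm \ref{alg: shuffle} to $\psi_k$ and call the result $\psi$.
\item Solve $D^2\Phi(\psi)d=-\nabla\Phi(\psi)$ for $d\perp\one$.
\item Put $\psi_{k+1}=\psi+\tau d$, where $\tau$ is the first of
$1,\frac12,\frac14,\dots$ such that
\begin{equation}\label{eqn: test}
\min_iG^i(\psi+\tau d)\geq\eps/4
\qquad\text{and}\qquad
E(\psi+\tau d)\leq(1-\tau/2)E(\psi).
\end{equation}
\end{enumerate}
\end{alg}

\begin{thm}\label{thm: main}
Let the storage fee function $F$ split into essentially smooth $f_i$ whose second
derivatives are positive and locally $\alpha$-H\"older on $(a_i,b_i)$. Assume that
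$0<\eps\leq\min_ia_i$ and $\sum_ia_i<1<\sum_ib_i$.

Overshooting can then always be avoided, and it cannot occur if
$\eps\leq\frac23\min_ia_i$. There are $\theta\in(0,1]$ and $M>0$ such that, for
every $\psi_0\in\R^N$, Algorithm \ref{alg: newton} run without overshooting is
well defined and satisfies
\begin{align}
E(\psi_{k+1})&\leq(1-\theta/8)\,E(\psi_k)&&\text{for all }k,\label{eqn: linear}\\
E(\psi_{k+1})&\leq M\,E(\psi_k)^{1+\alpha}&&\text{whenever }E(\psi_k)\leq\theta.
\label{eqn: superlinear}
\end{align}
\end{thm}

\begin{rmk}
Every fee in \cite[Theorem 2.7]{Ban20} is covered, since there the $f_i$ are
strongly convex with locally Lipschitz second derivatives.

The proviso about overshooting is absent from that statement, but the proof there
needs it. Indeed \cite[Proposition 3.2]{Ban20} is applied with shuffling tolerance
$\eps/2$, for which it requires $w^i\geq3\eps/2$, and this rules out overshooting.
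The proviso excludes no fee: one can run the unchanged algorithm with $2\eps/3$ in
place of $\eps$. Appendix \ref{sec: cycle} shows that without it the algorithm can
cycle forever.
\end{rmk}

Our second result gives \cite[Theorem 2.8]{Ban20} on taking $t$ small.

\begin{thm}\label{thm: regularize}
Let $F$ be any storage fee function that splits, and let $0<t<1$. Formula
\eqref{eqn: mollify} defines a storage fee function $\tilde F$ that satisfies the
hypotheses of Theorem \ref{thm: main} for every $\eps\in(0,\frac{t}{2N}]$. Its
summands are strongly convex, and smooth in the interiors of their domains. The
optimal weights $\lambda$ and $\tilde\lambda$ for $F$ and $\tilde F$ satisfy
\[
\norm{\lambda-\tilde\lambda}_1\leq(L+2N)\,t.
\]
\end{thm}

\subsection{Outline of Paper}
In Sections \ref{sec: shuffle} and \ref{sec: newton} we assume of the storage fee
function only that
\begin{equation}\label{eqn: sign}\tag{S}
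F^*\in C^{2,\alpha}_{\mathrm{loc}}(\R^N),\qquad
\partial_iF^*\geq\eps,\qquad
\partial_i\partial_jF^*<0\quad(i\neq j).
\end{equation}
Section \ref{sec: conjugate} verifies \eqref{eqn: sign} and completes the proof of
Theorem \ref{thm: main}. Sections \ref{sec: stability} and \ref{sec: regularize}
prove Theorem \ref{thm: regularize}, and the appendix contains the cycling example.

\section{Analysis of Parameter Shuffling}\label{sec: shuffle}

\begin{prop}\label{prop: shuffle}
Assume \eqref{eqn: sign}. Each move of Algorithm \ref{alg: shuffle} can be made
without overshooting. If no move overshoots, the algorithm does not increase $E$,
and it stops after at most $N(1+8L\norm{c}_\infty/\eps)$ moves.
\end{prop}

\begin{proof}
By Lemma \ref{lem: cells}, $G^i(\psi-se_i)$ is continuous in $s$ and equals $1$
for large $s$. So a move at $i$ can always end with $G^i=\eps\leq w^i$.

A move at $i$ that does not overshoot increases none of the excesses
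$(G^j-w^j)_+$. For $j=i$ the new excess is zero. For $j\neq i$, lowering $\psi^i$
does not increase $G^j$, and it increases $w^j$ by \eqref{eqn: sign}. Hence $E$
does not increase, by \eqref{eqn: error}.

Suppose that $p$ moves have been made and another is due. Some coordinate of $G-w$
is then negative, so some index $j$ has positive excess. That excess was positive
at all earlier times. Thus $G^j>\eps$ throughout, and $\psi^j$ has never changed.
By Lemma \ref{lem: cells}(c), each earlier move at an index $i$ left $\psi^i$ in
the fixed interval $[\psi^j-2\norm{c}_\infty,\psi^j+2\norm{c}_\infty]$. By Lemma
\ref{lem: cells}(a), it lowered $\psi^i$ by at least $\eps/(2L)$. Therefore
$p\leq(N-1)(1+8L\norm{c}_\infty/\eps)$.
\end{proof}

\section{Convergence of the Newton Iteration}\label{sec: newton}

\begin{prop}\label{prop: newton}
Assume \eqref{eqn: sign}. Algorithm \ref{alg: newton} run without overshooting is
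well defined, and \eqref{eqn: linear} and \eqref{eqn: superlinear} hold with
constants independent of $\psi_0$.
\end{prop}

\begin{proof}
By Lemma \ref{lem: cells}, the sets
\[
K:=\{\psi:\min_iG^i(\psi)\geq\eps/4\}\ \subset\
B:=\{\psi:\max_{i,j}\abs{\psi^i-\psi^j}\leq2\norm{c}_\infty\}
\]
are compact modulo $\one$. Hence
$\kappa:=N\min_B\min_{i\neq j}(-\partial_i\partial_jF^*)$ is positive. The rows of
$D^2F^*$ sum to zero, and $DG$ is negative semidefinite by Theorem \ref{thm: KMT}.
So on $K$ we have, for $v\perp\one$,
\begin{equation}\label{eqn: laplacian}
-\inner{D^2\Phi\,v}{v}\geq\inner{D^2F^*v}{v}
=\sum_{i<j}(-\partial_i\partial_jF^*)(v^i-v^j)^2\geq\kappa\norm{v}^2.
\end{equation}
Moreover $D^2\Phi$ is locally $\alpha$-H\"older on $\mathcal K^0\supset K$. By
compactness it has a finite H\"older constant $H>0$ on $K$, in the operator norm
from $\ell^2$ to $\ell^1$. Set
\[
M:=H\kappa^{-1-\alpha},\qquad
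\theta:=\min\Big\{1,\ \frac{\kappa\eps}{4L},\ (2M)^{-1/\alpha}\Big\}.
\]

Consider one iteration. By Proposition \ref{prop: shuffle}, the first step returns
$\psi$ with $\min_iG^i(\psi)>\eps/2$ and $\eta:=E(\psi)\leq E(\psi_k)\leq2$. The
symmetric matrix $D^2\Phi(\psi)$ annihilates $\one$, and
$\nabla\Phi(\psi)\perp\one$. By \eqref{eqn: laplacian}, the direction $d$ exists,
is unique, and satisfies $\norm{d}\leq\eta/\kappa$.

We claim that every $\tau\in(0,1]$ with $\tau\eta\leq\theta$ passes the test
\eqref{eqn: test}. Since $L\tau\norm{d}\leq\eps/4$, the segment from $\psi$ to
$\psi+\tau d$ lies in $K$. Integrating along it,
\[
\nabla\Phi(\psi+\tau d)=(1-\tau)\nabla\Phi(\psi)
+\int_0^\tau\big(D^2\Phi(\psi+sd)-D^2\Phi(\psi)\big)d\;\mathrm{d}s,
\]
and therefore
\begin{equation}\label{eqn: taylor}
E(\psi+\tau d)\leq(1-\tau)\eta+M(\tau\eta)^{1+\alpha}\leq(1-\tau/2)\eta.
\end{equation}
This proves the claim. The step actually taken thus has $\tau=1$ or
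$2\tau\eta>\theta$. In both cases $\tau\geq\theta/4$, and \eqref{eqn: test} gives
\eqref{eqn: linear}. If $E(\psi_k)\leq\theta$, then $\tau=1$, and
\eqref{eqn: taylor} gives \eqref{eqn: superlinear}.
\end{proof}

\begin{rmk}\label{rmk: limit}
If the stopping rule is ignored, the iterates $\psi_1,\psi_2,\ldots\in K$ have a
limit point $\psi_*$ modulo $\one$, and $\nabla\Phi(\psi_*)=0$. The bound on
$D^2F^*$ in \eqref{eqn: laplacian} holds on the convex set $B$, so $\Phi$ is
$\kappa$-strongly concave on $B\cap\one^\perp$. Hence for $k\geq1$ the distance
from $\psi_k$ to $\psi_*+\R\one$ is at most $E(\psi_k)/\kappa$.
\end{rmk}

\section{From $F$ to $F^*$}\label{sec: conjugate}

\begin{proof}[Proof of Theorem \ref{thm: main}]
Each $f_i'$ is an increasing $C^1$ diffeomorphism of $(a_i,b_i)$ onto $\R$. Let
$g_i$ be its inverse. Then $g_i'=1/(f_i''\circ g_i)$ is positive and locally
$\alpha$-H\"older. As $r$ runs through $\R$, the left side of
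\begin{equation}\label{eqn: scalar}
\sum_ig_i(\psi^i-r)=1
\end{equation}
falls from $\sum_ib_i>1$ to $\sum_ia_i<1$, with negative derivative. So there is a
unique root $r=r(\psi)$, and it is $C^1$ by the implicit function theorem.

The number $g_i(\psi^i-r)$ maximizes $x\mapsto(\psi^i-r)x-f_i(x)$. Summing over
$i$, we see that the probability vector with these coordinates maximizes
$\inner{\psi}{\lambda}-F(\lambda)$ over $\Lambda$. It is therefore a subgradient
of $F^*$ at $\psi$. A convex function with a continuous selection of subgradients
is differentiable, so
\begin{equation}\label{eqn: gradient}
w^i(\psi)=\partial_iF^*(\psi)=g_i(\psi^i-r(\psi))>a_i.
\end{equation}
Put $l^i:=g_i'(\psi^i-r(\psi))$, a positive and locally $\alpha$-H\"older function
of $\psi$. Differentiating \eqref{eqn: scalar} gives
$\partial_jr=l^j/\sum_kl^k$, and then
\begin{equation}\label{eqn: hessian}
\partial_i\partial_jF^*=l^i\delta_{ij}-\frac{l^il^j}{\sum_kl^k}.
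\end{equation}
Thus \eqref{eqn: sign} holds, and Propositions \ref{prop: shuffle} and
\ref{prop: newton} apply. Finally, if $\eps\leq\frac23\min_ia_i$, then every move
at $i$ ends with $G^i\leq3\eps/2\leq a_i<w^i$, so no move overshoots.
\end{proof}

\section{Stability}\label{sec: stability}

The proof of Theorem \ref{thm: regularize} rests on the following estimate, which
requires no regularity of the fee.

\begin{lem}\label{lem: stability}
Let $F$ split into $f_i$, and let $(T,\lambda)$ solve \eqref{eqn: primal}. If
$\psi,m\in\R^N$ satisfy $\psi^i\in\partial f_i(m^i)$ for all $i$, then
\[
\norm{\lambda-m}_1\leq\norm{G(\psi)-m}_1.
\]
\end{lem}

\begin{proof}
For $i\neq j$, draw an arrow $i\to j$ if $X_{ij}:=T^{-1}(y_i)\cap\Lag_j(\psi)$ has
positive mass. Suppose that a simple directed path leads from an index $p$ with
$\lambda^p>m^p$ to an index $q$ with $\lambda^q<m^q$. Take $s>0$ small, and for
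each arrow $i\to j$ of the path redirect a subset of $X_{ij}$ of mass $s$ to
$y_j$.

Almost everywhere on $X_{ij}$ we have $c(x,y_j)-c(x,y_i)<\psi^i-\psi^j$. So the
change in the transport cost is strictly less than $s(\psi^p-\psi^q)$. The new
weight vector is $\lambda-se_p+se_q$. By convexity, the slopes of $f_p$ on
$[m^p,\lambda^p]$ are at least $\psi^p$, and those of $f_q$ on $[\lambda^q,m^q]$
are at most $\psi^q$. So the change in the fee is at most $s(\psi^q-\psi^p)$. This
contradicts optimality.

Let $S$ consist of the indices with $\lambda^i>m^i$ and all indices reachable from
them. We have just shown that $\lambda^i\geq m^i$ on $S$. No arrow leaves $S$, so
$\sum_{i\in S}\lambda^i\leq\sum_{i\in S}G^i(\psi)$. Hence
\[
\sum_i(\lambda^i-m^i)_+=\sum_{i\in S}(\lambda^i-m^i)
\leq\sum_i(G^i(\psi)-m^i)_+.
\]
The lemma follows, since $\norm{v}_1=2\sum_i(v^i)_+-\sum_iv^i$ and the vectors
$\lambda-m$ and $G(\psi)-m$ have the same coordinate sum.
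\end{proof}

Under the hypotheses of Theorem \ref{thm: main}, we may apply the lemma to
$\psi-r(\psi)\one$ and $m=w(\psi)$. This gives
\begin{equation}\label{eqn: weights}
\norm{G(\psi)-\lambda}_1\leq2E(\psi)\qquad\text{for all }\psi\in\R^N.
\end{equation}

\section{Regularization}\label{sec: regularize}

\begin{proof}[Proof of Theorem \ref{thm: regularize}]
Let $g_i$ now be the right derivative of the finite convex function $f_i^*$. Since
$\partial f_i^*$ is the inverse of $\partial f_i$ \cite[Corollary 23.5.1]{Roc70},
the nondecreasing function $g_i$ has limits $a_i$ at $-\infty$ and $b_i$ at
$+\infty$. Also $\sum_ia_i\leq1\leq\sum_ib_i$, because $F$ is proper. Fix a smooth
probability density $\chi$ supported in $[-1,1]$, and define
\begin{equation}\label{eqn: mollify}
\tilde g_i(s):=(1-t)\int g_i(s-tu)\chi(u)\,du
+\frac tN\Big(1+\frac{\arctan s}{\pi}\Big),
\qquad \tilde f_i':=\tilde g_i^{-1}.
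\end{equation}
The function $\tilde g_i$ is smooth with positive bounded derivative, and its
limits are
\[
\tilde a_i=(1-t)a_i+\frac{t}{2N},\qquad
\tilde b_i=(1-t)b_i+\frac{3t}{2N}\leq1.
\]
So \eqref{eqn: mollify} determines, up to a constant, a closed convex function
$\tilde f_i$ that is strongly convex, essentially smooth, and smooth on
$(\tilde a_i,\tilde b_i)$. We have $\tilde a_i\geq t/(2N)$ and
$\sum_i\tilde a_i<1<\sum_i\tilde b_i$. The fee $\tilde F$ that splits into the
$\tilde f_i$ thus satisfies the hypotheses of Theorem \ref{thm: main}.

By Remark \ref{rmk: limit} there is $\psi$ with $G(\psi)=\nabla\tilde F^*(\psi)$,
and this vector equals $\tilde\lambda$ by \eqref{eqn: weights}. After translating
$\psi$ along $\one$, \eqref{eqn: gradient} reads
$\tilde\lambda^i=\tilde g_i(\psi^i)$. Put $m^i:=\int g_i(\psi^i-tu)\chi(u)\,du$.
Then $\abs{\tilde\lambda^i-m^i}\leq t$ by \eqref{eqn: mollify}.

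Since $g_i(\psi^i-t)\leq m^i\leq g_i(\psi^i+t)$, there is $\phi^i$ within $t$ of
$\psi^i$ such that $m^i\in\partial f_i^*(\phi^i)$, that is,
$\phi^i\in\partial f_i(m^i)$. Lemma \ref{lem: stability} now gives
\[
\norm{\lambda-m}_1\leq\norm{G(\phi)-m}_1
\leq\norm{G(\phi)-G(\psi)}_1+\norm{\tilde\lambda-m}_1\leq(L+N)t.
\]
Adding $\norm{m-\tilde\lambda}_1\leq Nt$ finishes the proof.
\end{proof}

\appendix

\section{A Cycle Caused by Overshooting}\label{sec: cycle}

\begin{prop}
There are data satisfying the hypotheses of Theorem \ref{thm: main}, with $N=3$,
$\eps=0.2<\min_ia_i$ and smooth strongly convex $f_i$, for which a run of
Algorithm \ref{alg: newton} with overshooting has $E(\psi_k)=E(\psi_0)>0$ for all
$k$.
\end{prop}

These values also meet the requirement of \cite{Ban20} that the shuffling
tolerance $\eps/2$ be less than $1/(3N)$.

\begin{proof}
Let $\nu=(0.21,0.21,0.58)$. For small $\gamma>0$, take
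$f_i(x)=-\gamma\log\cos((x-\nu^i)/\gamma)$ with domain
$\abs{x-\nu^i}<\pi\gamma/2$. Then $g_i=\nu^i+\gamma\arctan$, so
\eqref{eqn: gradient} and \eqref{eqn: hessian} give $w=\nu+O(\gamma)$ and
$D^2F^*=O(\gamma)$.

Let $X=[0,6]\times[0,1]$, $y_i=(i,0)$ and $c(x,y)=-\inner{x}{y}$. Let $\rho$ be a
smooth positive function of $x^1$ whose primitive $P(s)=\int_0^s\rho$ satisfies
\[
(P(1),\dots,P(6))=(0.10,\ 0.29,\ 0.30,\ 0.40,\ 0.59,\ 1).
\]
The positive values $\rho(2)$ and $\rho(5)$ can still be prescribed freely. For
the prices below, the cells are the strips cut out by the lines
$x^1=\psi^2-\psi^1$ and $x^1=\psi^3-\psi^2$. Starting from $\psi_0=(0,1,5)$,
Algorithm \ref{alg: shuffle} may run as follows, after which it stops.
\[
\begin{array}{l|c|c|c}
&\psi&\text{cuts}&G(\psi)\\ \hline
\text{start}&(0,1,5)&1,\ 4&(0.10,\ 0.30,\ 0.60)\\
\text{after a move at }1&(-2,1,5)&3,\ 4&(0.30,\ 0.10,\ 0.60)\\
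\text{after a move at }2&(-2,0,5)&2,\ 5&(0.29,\ 0.30,\ 0.41)
\end{array}
\]

Let $\psi=(-2,0,5)$ and $d=(2,0,-2)$. The first and third coordinates of the
equation $D^2\Phi(\psi)d=-\nabla\Phi(\psi)$ read
\[
2\rho(2)=0.08+O(\gamma),\qquad 2\rho(5)=0.17+O(\gamma),
\]
where the error terms do not depend on $\rho$. The second coordinate follows from
these two, since the coordinates on each side sum to zero. Fix $\gamma$ small and
choose $\rho(2),\rho(5)$ to satisfy the equations. Then $d$ is the Newton
direction.

The full step is rejected, because $G^1(\psi+d)=0$. The half step leads to
$\psi+d/2=\psi_0-\one$. It is accepted, because $\min_iG^i(\psi_0)=0.1$ and
\[
E(\psi_0)=0.22+O(\gamma)\leq\tfrac34\big(0.34+O(\gamma)\big)=\tfrac34E(\psi).
\]
If $\zeta\leq\norm{\nabla\Phi(\psi_0)}$, repeating the same moves gives
$\psi_k=\psi_0-k\one$ for all $k$.
\end{proof}

\end{document}
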